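# A Sharp Variance Threshold for Means of Reflection Shapes and Its Minimax Consequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extrinsic mean of reflection shapes of $k$ landmarks in $\mathbb R^m$ can be non-unique for arbitrarily concentrated distributions. We ask whether another embedding, or another notion of mean, avoids this, and how much dispersion a stable mean can tolerate. For $m\ge2$ and $k\ge m+3$, no continuous embedding into a finite-dimensional Euclidean space avoids it. We then consider, for $k\ge m+2$, all shape-valued functionals that tend to a shape whenever the distribution concentrates at that shape. Some such functional can be estimated uniformly consistently over the distributions with Schoenberg variance at most $v$ if and only if $v<v_*:=1/(m(m+1))$. Below the threshold, the best worst-case mean squared error from $n$ observations is $\min\{1,v/(n(v_*-v))\}$, up to constants depending only on $m$. This rate is attained with one eigenvalue decomposition. At the threshold, the best error of shape-valued estimators is exactly $2v_*$ for every $n$. Above it, the best error tends to $2v_*$ when randomized estimators are allowed.

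## 1 Introduction

Most statistical analyses of landmark data begin with a mean shape. Shape spaces are not linear, so the mean is usually defined as a Fréchet mean, that is, a minimizer of the expected squared distance. Different distances give the Procrustes, Ziezold, intrinsic and extrinsic means [12]. Their limit theorems assume that the minimizer is unique, and this assumption is commonly justified by the concentration of the data. On a closed smooth manifold the justification is sound, since distributions with small support have unique intrinsic and extrinsic means [2, 5].

This paper concerns the reflection shape space $\mathrm R\Sigma_m^k$, which has singularities at the flat configurations. Means based on its Schoenberg embedding were developed by Dryden et al. [7] and Bhattacharya [4]. Ding and Qi [6] characterized the projection onto the embedded space and obtained an exact condition for uniqueness of the extrinsic mean. When $m\ge2$ and $k\ge m+2$, their condition fails for some arbitrarily concentrated distributions. It is natural to ask whether the embedding is to blame. We show that, for $k\ge m+3$, every continuous embedding into a Euclidean space has the same defect. So does every such embedding of Kendall's shape space $\Sigma_m^k$ with $m\ge3$ and $k\ge m+2$.

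We therefore allow the definition of the mean to be chosen together with its estimator. We require only that a distribution close to a point mass has its mean close to that point. The question becomes: *up to what variance can some mean shape be estimated reliably?* For $k\ge m+2$, with variance measured in the Schoenberg distance, the answer is exactly $1/(m(m+1))$. This is $1/6$ for planar and $1/12$ for spatial configurations. Below this value, an explicit thresholding operator attains the optimal rate. At this value, any number of observations is no better in the worst case than a single one.

The closest statistical results concern a fixed Fréchet mean. Hundrieser, Eltzner and Huckemann [14] showed that it cannot be estimated uniformly well near a distribution with several means. Huckemann and Lytchak [13] proved that such distributions are dense for the intrinsic distance of a complete, finite-dimensional, noncontractible Alexandrov space. Topological obstructions to general continuous means go back at least to Eckmann, Ganea and Hilton [8], and Ellis [9] developed them for statistical procedures. The sublevel sets of the variance are the 2-Vietoris–Rips thickenings of Adams et al. [1], who determined their homotopy types for spheres and, at small scales, for Euclidean submanifolds. Our results give the exact critical variance of a singular shape space, and the minimax risk over all definitions of the mean.

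Section 2 fixes the setting, and Section 3 treats arbitrary embeddings. The thresholded mean and its asymptotic properties are presented in Section 4. Its optimality is proved in the last section.

**Notation.** We write $d=k-1$. Let $\mathcal S^d$ be the space of real symmetric $d\times d$ matrices with the Frobenius norm $\|\cdot\|$.

- The eigenvalues of $A\in\mathcal S^d$ are $\lambda_1(A)\ge\dots\ge\lambda_d(A)$. They satisfy the Hoffman–Wielandt inequality $\|\lambda(A)-\lambda(B)\|\le\|A-B\|$.
- The projection of $A$ onto the positive semidefinite cone is $A_+$.
- The projection onto a closed convex set $K$ is $\pi_K$. It is nonexpansive.
- Homology is reduced singular homology with coefficients in $\mathbb Z_2$.

## 2 The reflection shape space and its means

After centering and scaling, a configuration is represented by a preshape $X\in\mathbb R^{m\times d}$ with $\|X\|=1$. Its orbit under $O(m)$ is its reflection shape. Its orbit under $SO(m)$ is a point of Kendall's shape space $\Sigma_m^k$ [15]. The Schoenberg mapping $X\mapsto X^TX$ identifies $\mathrm R\Sigma_m^k$ with

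$$\mathcal M=\{Y\in\mathcal S^d\mid Y\succeq0,\ \operatorname{tr}Y=1,\ \operatorname{rank}Y\le m\}.$$

Its convex hull $\mathcal K$ consists of all positive semidefinite matrices of trace one. If $k=m+1$, then $\mathcal M=\mathcal K$ and ordinary averaging is available. Except in Theorem 1, we assume that $k\ge m+2$. The set $\mathcal M$ is connected and has diameter $\sqrt2$, and $1/m\le\|Y\|^2\le1$ on it.

For a probability measure $Q$ on $\mathcal M$, put

$$\mu(Q)=\int Y\,Q(\mathrm dY),\qquad \operatorname{Var}(Q)=\int\|Y-\mu(Q)\|^2\,Q(\mathrm dY).$$

We call $\operatorname{Var}(Q)$ the *Schoenberg variance*, and write $\mathcal P(v)=\{Q\mid\operatorname{Var}(Q)\le v\}$ for $v>0$. For every $A\in\mathcal S^d$,

$$\int\|Y-A\|^2\,Q(\mathrm dY)=\operatorname{Var}(Q)+\|\mu(Q)-A\|^2,\qquad \operatorname{dist}(\mu(Q),\mathcal M)^2\le\operatorname{Var}(Q).\tag{1}$$

The extrinsic means of $Q$ are thus the points of $\mathcal M$ nearest to $\mu=\mu(Q)$. By [6, Corollary 1], there is more than one exactly when $\lambda_m(\mu)=\lambda_{m+1}(\mu)>0$.

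**Example 1** Let $m\ge2$ and $0<t\le2/(m+1)$. Let $Q$ give equal mass to

$$\operatorname{diag}\Big(\tfrac{1-t}{m-1}I_{m-1},t,0,0,\dots,0\Big)\quad\text{and}\quad\operatorname{diag}\Big(\tfrac{1-t}{m-1}I_{m-1},0,t,0,\dots,0\Big).$$

Then $\operatorname{Var}(Q)=t^2/2$ and $\lambda_m(\mu)=\lambda_{m+1}(\mu)=t/2$. The extrinsic mean is not unique, however small $t$ is.

We use the following broad notion of a mean.

**Definition 1** A *mean* on $\mathcal P(v)$ is a mapping $\theta:\mathcal P(v)\to\mathcal M$ such that $\theta(Q_i)\to Y$ whenever $Q_i$ converges weakly to the point mass $\delta_Y$.

In particular, $\theta(\delta_Y)=Y$. No other continuity and no invariance is assumed. For any metric inducing the topology of $\mathcal M$, every selection from the Fréchet mean sets is a mean, because the Fréchet functions of $Q_i$ converge uniformly to that of $\delta_Y$. By compactness of $\mathcal M$, every mean satisfies

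$$\sup\Big\{\|\theta(Q)-A\|\ \Big|\ Q\in\mathcal P(v),\ A\in\mathcal M,\ \int\|Y-A\|^2Q(\mathrm dY)\le\varepsilon\Big\}\to0\quad\text{as }\varepsilon\to0.\tag{2}$$

An *estimator* $T$ is a measurable, possibly randomized, $\mathcal M$-valued function of an i.i.d. sample $Y_1,\dots,Y_n$ from $Q$. Our object of study is

$$R_n(v)=\inf_\theta\ \inf_T\ \sup_{Q\in\mathcal P(v)}\mathbb E_Q\|T-\theta(Q)\|^2,$$

where $\theta$ ranges over all means on $\mathcal P(v)$.

## 3 Extrinsic means under arbitrary embeddings

By an *embedding* of a shape space we mean any continuous injection $\Phi$ into some $\mathbb R^N$. The corresponding extrinsic means of $Q$ are the shapes whose images are nearest to $\int\Phi\,\mathrm dQ$. We say that $\Phi$ has *locally unique means* if every shape has a neighborhood such that all distributions supported in it have a unique extrinsic mean.

The next proposition is modeled on Federer's theorem that sets of positive reach have convex tangent cones [10, Theorem 4.8]. That theorem does not apply here, because uniqueness of the nearest point is available only on convex hulls of small pieces of the set.

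**Proposition 1** *Let $\mathcal X\subset\mathbb R^N$ be compact. Suppose that $x_0\in\mathcal X$ has an open neighborhood $U$ homeomorphic to the open cone over a nonempty compact space $L$, with $x_0$ as the vertex. Suppose also that, for some neighborhood $W$ of $x_0$ in $\mathcal X$, every point of $\operatorname{conv}W$ has a unique nearest point in $\mathcal X$. Then $\sum_j\dim\widetilde H_j(L)\le1$.*

**Proof.** Assume that $x_0=0$, and put $U^*=U\setminus\{0\}\cong L\times(0,1)$. The nearest point mapping $\Pi:\operatorname{conv}W\to\mathcal X$ has a closed graph and a compact target, so it is continuous. With $\varepsilon_i=1/i$, define

$$U_i^-=\{x\in U^*\mid\|x\|<(1+\varepsilon_i)\varepsilon_i\},\quad U_i^+=\{x\in U^*\mid\|x\|>(1-\varepsilon_i)\varepsilon_i\},\quad A_i=U_i^-\cap U_i^+.$$

For large $i$, the set $A_i$ is nonempty and each of $U_i^\pm$ contains a slice $L\times\{t\}$. Every homology class of $U^*$ therefore comes from both $U_i^-$ and $U_i^+$. By the Mayer–Vietoris sequence, it comes from $A_i$. It now suffices to factor the inclusion $A_i\to U^*$, up to homotopy, through a space with the homotopy type of a point or a sphere.

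Along a subsequence, $\overline{A_i}/\varepsilon_i$ converges in the Hausdorff distance to a compact subset $\Omega$ of the unit sphere. Let $h_i\to0$ be this distance. Put $K=\operatorname{conv}\Omega$ and $K_i=\operatorname{conv}\overline{A_i}$. The Hausdorff distance between $K_i/\varepsilon_i$ and $K$ is at most $h_i$, and $K_i\subset\operatorname{conv}W$ for large $i$.

We choose a compact set $D\subset K\setminus\{0\}$ containing $K'=\{z\in K\mid\|z\|\ge1/2\}$ as follows. If $0$ is in the relative interior of $K$, let $D$ be the part of $K$ on which the gauge of $K$ is at least $1/2$. This set is homotopy equivalent to a sphere. Otherwise, let $D$ be the union of the segments joining a fixed relative interior point of $K$ to the points of $K'$. This set is contractible.

For $x\in A_i$ and $z\in D$, define

$$\varphi(x)=\pi_K(x/\varepsilon_i),\qquad w(z)=\pi_{K_i}(\varepsilon_iz),\qquad\psi(z)=\Pi(w(z)).$$

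Since $\|\varphi(x)-x/\varepsilon_i\|\le h_i$, we have $\varphi(A_i)\subset D$ for large $i$. Since $\|\psi(z)\|\le2\|w(z)\|$, we also have $\psi(D)\subset U$.

Suppose that $\psi(z)=0$. Then $2\langle w(z),y\rangle\le\|y\|^2$ for all $y\in\mathcal X$. Given $\omega\in\Omega$, apply this to points $y_j\in\overline{A_j}$ with $y_j/\varepsilon_j\to\omega$, keeping $i$ fixed. We obtain $\langle w(z),\omega\rangle\le0$. Hence $\langle w(z),z\rangle\le0$, and

$$\|z\|^2\le\langle z-w(z)/\varepsilon_i,z\rangle\le h_i\|z\|.$$

This is impossible once $h_i<\operatorname{dist}(0,D)$. Thus $\psi(D)\subset U^*$ for large $i$.

Finally, $\|w(\varphi(x))-x\|\le h_i\varepsilon_i$ for $x\in A_i$. The points $\Pi\big((1-t)x+t\,w(\varphi(x))\big)$, $0\le t\le1$, are therefore within $2h_i\varepsilon_i$ of $x$, and lie in $U^*$ for large $i$. They give a homotopy from the inclusion $A_i\to U^*$ to $\psi\circ\varphi$. $\square$

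**Theorem 1** *Let $k>m$.*

(i) *The space $\mathrm R\Sigma_m^k$ has an embedding with locally unique means if and only if $m=1$ or $k\le m+2$.*

(ii) *The space $\Sigma_m^k$ has one if and only if $m\le2$ or $k=m+1$.*

*In the remaining cases, for every embedding, each neighborhood of a shape of rank $m-1$ in* (i)*, or of rank $m-2$ in* (ii)*, supports a distribution on finitely many points with more than one extrinsic mean.*

**Proof.** The spaces $\mathrm R\Sigma_1^k$, $\Sigma_1^k$ and $\Sigma_2^k$ are closed smooth manifolds. The space $\mathrm R\Sigma_m^{m+2}$ is the relative boundary of $\mathcal K$, so it is homeomorphic to a sphere. The same is true of $\Sigma_m^{m+1}$ [16]. Each of these spaces can be embedded as a closed smooth submanifold, and the tubular neighborhood theorem gives locally unique means. The space $\mathrm R\Sigma_m^{m+1}$ is convex.

Now let $m\ge2$, and let $Y_0\in\mathcal M$ have rank $m-1$. In a suitable basis, its leading $(m-1)\times(m-1)$ block is positive definite. The elements of $\mathcal M$ with this property are uniquely positive multiples of matrices

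$$\begin{bmatrix}A&B\\B^T&B^TA^{-1}B+ww^T\end{bmatrix},\qquad A\succ0,\quad\operatorname{tr}A=1,\quad w\in\mathbb R^{k-m}/\{\pm1\}.$$

Thus a neighborhood of $Y_0$ is the product of a Euclidean space and the open cone over $\mathbb{RP}^{k-m-1}$. It is therefore the open cone over an iterated suspension $L$ of $\mathbb{RP}^{k-m-1}$, and $\sum_j\dim\widetilde H_j(L)=k-m-1$. This exceeds one when $k\ge m+3$.

For $m\ge3$, a preshape of rank $m-2$ has stabilizer $SO(2)$ in $SO(m)$. Its slice representation is the sum of a trivial representation and $\mathbb R^{2\times(k-m+1)}$. By the slice theorem, a neighborhood of its shape is the open cone over an iterated suspension of $\mathbb{CP}^{k-m}$. The corresponding sum is $k-m$, which exceeds one when $k\ge m+2$.

In both cases, Proposition 1 shows that for every neighborhood $W$, some point of $\operatorname{conv}\Phi(W)$ has two nearest points in the embedded space. That point is the expectation of $\Phi$ under a finitely supported distribution on $W$. $\square$

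The perturbation argument of [14] turns this into a statement about estimation.

**Corollary 1** *Let $m\ge2$, $k\ge m+3$ and $v>0$. Let $\theta$ select extrinsic means for any embedding of $\mathrm R\Sigma_m^k$. Then there is $c>0$ such that $\sup_{Q\in\mathcal P(v)}\mathbb E_Q\|T-\theta(Q)\|^2\ge c$ for every $n$ and every estimator $T$.*

**Proof.** Choose $Q$ with $\operatorname{Var}(Q)<v$ and two extrinsic means $Y\ne Y'$. For small $t>0$, the measures $(1-t)Q+t\delta_Y$ and $(1-t)Q+t\delta_{Y'}$ lie in $\mathcal P(v)$. Their unique extrinsic means are $Y$ and $Y'$. Letting $t\to0$, we see that the supremum is at least

$$\tfrac12\mathbb E_Q\big(\|T-Y\|^2+\|T-Y'\|^2\big)\ge\tfrac14\|Y-Y'\|^2.\qquad\square$$

## 4 Thresholded mean of reflection shapes

For $A\in\mathcal S^d$, define

$$S(A)=\big(A-\lambda_{m+1}(A)I\big)_+,\qquad s(A)=\operatorname{tr}S(A)=\sum_{i=1}^m\big(\lambda_i(A)-\lambda_{m+1}(A)\big),$$

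and let

$$\mathcal Z=\{A\in\mathcal S^d\mid s(A)=0\}=\{A\in\mathcal S^d\mid\lambda_1(A)=\lambda_{m+1}(A)\}.$$

Put $G(A)=S(A)/s(A)$ for $A\notin\mathcal Z$. On $\mathcal Z$, give $G$ any fixed value in $\mathcal M$. Then $G$ takes values in $\mathcal M$ and is the identity on $\mathcal M$. We call $G(\mu(Q))$ the *thresholded mean* of $Q$. The shrinkage $S$ is familiar from matrix sketching [17].

Like the means of [4, 6, 7], the thresholded mean retains the leading eigenvectors of $\mu(Q)$. The difference is that the weight of an eigenvector tends to zero as its eigenvalue approaches $\lambda_{m+1}$. The first lemma keeps $\mu(Q)$ away from the remaining singular set $\mathcal Z$. Recall that $v_*=1/m-1/(m+1)$.

**Lemma 1** *Let $Q$ be a probability measure on $\mathcal M$.*

(i) *We have $s(\mu(Q))^2\ge v_*-\operatorname{Var}(Q)$.*

(ii) *We have $\|Y-Z\|^2\ge v_*$ for all $Y\in\mathcal M$ and $Z\in\mathcal Z$.*

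(iii) *If $\int\|Y-A\|^2Q(\mathrm dY)<2v_*$ for some $A\in\mathcal M$, then $\mu(Q)\notin\mathcal Z$.*

**Proof.** Let $\lambda_i$ be the eigenvalues of $\mu=\mu(Q)$, and let $\ell\le1/(m+1)$ be the average of the largest $m+1$ of them. The other eigenvalues lie in $[0,\ell]$ and sum to $1-(m+1)\ell$. Hence

$$\|\mu\|^2\le\sum_{i\le m+1}(\lambda_i-\ell)^2+(m+1)\ell^2+\ell\big(1-(m+1)\ell\big)\le\sum_{i\le m+1}(\lambda_i-\lambda_{m+1})^2+\ell\le s(\mu)^2+\frac1{m+1}.$$

Since $\operatorname{Var}(Q)\ge1/m-\|\mu\|^2$, this proves (i).

The largest $m+1$ eigenvalues of $Y\in\mathcal M$ sum to one. Therefore

$$\|Y-Z\|^2\ge\sum_{i\le m+1}\big(\lambda_i(Y)-\lambda_1(Z)\big)^2\ge\|Y\|^2-\frac1{m+1}\ge v_*,$$

which is (ii). If $\mu(Q)\in\mathcal Z$, then $\operatorname{Var}(Q)\ge v_*$ by (i) and $\|\mu(Q)-A\|^2\ge v_*$ by (ii). Now (1) gives (iii). $\square$

**Proposition 2** *The mappings $S$ and $s$ are $(m+1)$-Lipschitz. For $A\notin\mathcal Z$ and every $B\in\mathcal S^d$,*

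$$\|G(B)-G(A)\|\le\frac{2(m+1)}{s(A)}\,\|B-A\|.$$

**Proof.** For the first assertion, we may assume that $t=\lambda_{m+1}(A)\le t'=\lambda_{m+1}(B)$. At most $m$ eigenvalues of $A$ exceed $t$, so

$$\|S(A)-S(B)\|\le\|(A-tI)_+-(A-t'I)_+\|+\|A-B\|\le(\sqrt m+1)\|A-B\|.$$

The function $s$ is a linear form in the ordered eigenvalues, with coefficient vector of norm $\sqrt{m(m+1)}$. Both constants are at most $m+1$. The last assertion follows from $\|G(B)\|\le1$ and the identity

$$s(A)\big(G(B)-G(A)\big)=S(B)-S(A)-\big(s(B)-s(A)\big)G(B),$$

which also holds when $B\in\mathcal Z$. $\square$

Let $\overline Y_n=\frac1n\sum_{i=1}^nY_i$. Let $\Gamma$ be a Gaussian matrix with the limit distribution of $\sqrt n(\overline Y_n-\mu(Q))$.

**Theorem 2** *Let $0<v<v_*$. The thresholded mean is a weakly continuous mean on $\mathcal P(v)$. For every $Q\in\mathcal P(v)$ and $n\ge1$, with $\mu=\mu(Q)$,*

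$$\mathbb E_Q\|G(\overline Y_n)-G(\mu)\|^2\le\frac{4(m+1)^2\,v}{n(v_*-v)}.\tag{3}$$

*Moreover, $\sqrt n\,(G(\overline Y_n)-G(\mu))$ converges in distribution to the directional derivative $G'(\mu;\Gamma)$. This limit is Gaussian if $\lambda_{m+1}(\mu)$ is a simple eigenvalue.*

**Proof.** Continuity and (3) follow from Lemma 1(i), Proposition 2 and the identity $\mathbb E_Q\|\overline Y_n-\mu\|^2=\operatorname{Var}(Q)/n$.

The ordered eigenvalues and the mapping $A\mapsto A_+$ are Lipschitz and directionally differentiable [18]. Hence $G$ has these properties near $\mu$, and

$$\sqrt n\,\big(G(\mu+H_n/\sqrt n)-G(\mu)\big)\to G'(\mu;H)\quad\text{whenever }H_n\to H.$$

The extended continuous mapping theorem, in the form stated in [6, Lemma 1], gives the limit distribution. If $\lambda_{m+1}(\mu)$ is simple, then both $\lambda_{m+1}$ and the projector onto the leading $m$ eigenvectors are smooth near $\mu$. In that case $G'(\mu;\cdot)$ is linear. $\square$

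**Remark 1** The thresholded mean can be flat even when no observation is flat. For $m\ge2$, this is unavoidable for any mean that commutes with orthogonal conjugation. Indeed, let $Q$ be the law of $\operatorname{diag}(\frac{1-t}{m-1}I_{m-1},\,t\,uu^T)$, where $u$ is uniform on the unit sphere of $\mathbb R^{k-m}$. By symmetry, $\theta(Q)$ is block diagonal with lower block $cI_{k-m}$. For small $t$, its upper block has rank $m-1$. Since $k-m\ge2$, this forces $c=0$.

## 5 The minimax analysis of general means

We now show that no mean improves on the threshold $v_*$, or on the rate given by (3). Let $\mathcal B$ consist of the matrices in $\mathcal K$ that vanish outside the leading $(m+1)\times(m+1)$ block. We identify such matrices with this block. The set $\mathcal B$ is a convex body of dimension $p=m(m+3)/2$. Its center is $C=I_{m+1}/(m+1)$, and its relative boundary is $\partial\mathcal B=\mathcal B\cap\mathcal M$.

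The first lemma expresses the known fact that $\mathcal Z$ is a cycle modulo two; see Agrachev [3]. We include a proof.

**Lemma 2** *The inclusion $\partial\mathcal B\to\mathcal S^d\setminus\mathcal Z$ is not null-homotopic.*

**Proof.** The closed set $\mathcal Z$ is the union of the manifolds $\mathcal Z_j$, $j\ge m+1$, on which the largest eigenvalue has multiplicity exactly $j$. The codimension of $\mathcal Z_j$ is $j(j+1)/2-1$. It equals $p$ for $j=m+1$ and exceeds $p+1$ otherwise.

The tangent space of $\mathcal Z_{m+1}$ at $C$ consists of the matrices whose leading block is a multiple of the identity. Thus $\mathcal B$ meets $\mathcal Z$ only at $C$, and does so transversally.

Suppose that the inclusion extends to a continuous mapping $\mathcal B\to\mathcal S^d\setminus\mathcal Z$. Glue this extension to the identity of $\mathcal B$ along $\partial\mathcal B$, and smooth the result away from $C$. This gives a smooth mapping of the $p$-sphere that meets $\mathcal Z$ exactly once, transversally.

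By the transversality extension theorem [11, Chapter 2], this mapping extends to a mapping of the $(p+1)$-ball transverse to every $\mathcal Z_j$. The extension misses $\mathcal Z_j$ for $j>m+1$. The preimage of $\mathcal Z$ is then a compact one-dimensional manifold with exactly one boundary point, which is impossible. $\square$

Next we represent matrices of rank at most $m+1$ as expectations of distributions with small variance.

**Lemma 3** *For every $A\in\mathcal K$ of rank at most $m+1$, there is a finitely supported distribution $D_A$ on $\mathcal M$, depending measurably on $A$, such that*

$$\mu(D_A)=A,\qquad\operatorname{Var}(D_A)\le\min\{v_*,\,2\lambda_{m+1}(A)\}.$$

*If $A\in\mathcal B$, then also $\operatorname{Var}(D_A)\le v_*/(1+\|A-C\|^2)$.*

**Proof.** If $A\in\mathcal M$, take $D_A=\delta_A$. Otherwise write $A=\sum_{i\le m+1}\lambda_iu_iu_i^T$, with a measurable choice of orthonormal eigenvectors. With all indices running from $1$ to $m+1$, put

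$$N_i=\frac1m\sum_{j\ne i}u_ju_j^T-u_iu_i^T,\qquad h=\sum_i\frac1{\lambda_i}.$$

Let $D_A$ give mass $1/(h\lambda_i)$ to $A+\lambda_iN_i\in\mathcal M$. Since $\sum_iN_i=0$ and $\|N_i\|^2=(m+1)/m$, its expectation is $A$ and its variance is $(m+1)/(mh)$. The bounds follow from $h\ge1/\lambda_{m+1}$, from $\lambda_i\le1$, and from

$$h=(m+1)^2\Big(1+\sum_i\frac{(\lambda_i-1/(m+1))^2}{\lambda_i}\Big).\qquad\square$$

Near $C$ we need a second family, with bounded Fisher information. Put $b=m(m+1)(m+3)/2$ and $a_0=1/(2b)$. Let $H\in\mathcal S^{m+1}$ have trace zero and satisfy $\|H\|\le a_0$. Let $u$ have density $1-b\,u^THu\ge1/2$ with respect to the uniform distribution on the unit sphere of $\mathbb R^{m+1}$. Denote by $P_H$ the law of $(I_{m+1}-uu^T)/m\in\partial\mathcal B$.

Under the uniform distribution, $\mathbb E[(u^THu)uu^T]=2H/((m+1)(m+3))$. It follows that

$$\mu(P_H)=C+H,\qquad\operatorname{Var}(P_H)=\frac1m-\|C+H\|^2=v_*-\|H\|^2.\tag{4}$$

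The following proposition is the main step. In its application to an estimator, $\Lambda_Q$ is the distribution of the estimator under $Q$.

**Proposition 3** *Let $0<a\le a_0$ and $v>v_*/(1+a^2)$. Let $\theta$ be a mean on $\mathcal P(v)$. Suppose that each $Q\in\mathcal P(v)$ is assigned a probability measure $\Lambda_Q$ on $\mathcal M$ such that*

$$r^2:=\sup_{Q\in\mathcal P(v)}\int\|Y-\theta(Q)\|^2\,\Lambda_Q(\mathrm dY)<2v_*,$$

*and such that $f(Q)=\mu(\Lambda_Q)$ is continuous in total variation. Then $H\mapsto f(P_H)$, on the sphere $\{\operatorname{tr}H=0,\ \|H\|=a\}$, is a mapping into $\mathcal S^d\setminus\mathcal Z$ that is not null-homotopic. Moreover, $v<v_*$.*

**Proof.** By Lemma 1(iii), $f$ avoids $\mathcal Z$ on all of $\mathcal P(v)$. Since $v_*-a^2\le v_*/(1+a^2)$, we have $P_H\in\mathcal P(v)$ when $\|H\|=a$.

Let $\mathcal B_a=\{A\in\mathcal B\mid\|A-C\|\ge a\}$. As $a<1/(m+1)$, this is a shell whose outer boundary is $\partial\mathcal B$. Cover it by finitely many open balls of radius $\varepsilon$ with centers $A_j\in\mathcal B_a$. Take a subordinate partition of unity $\chi_j$, and put

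$$Q_A=\sum_j\chi_j(A)D_{A_j},\qquad A\in\mathcal B_a.$$

This family is continuous in total variation. By (1) and Lemma 3, for small $\varepsilon$,

$$\int\|Y-A\|^2Q_A(\mathrm dY)\le\frac{v_*}{1+a^2}+\varepsilon^2\le v.\tag{5}$$

In particular, $Q_A\in\mathcal P(v)$.

If $A\in\partial\mathcal B$ and $\chi_j(A)>0$, then $\lambda_{m+1}(A_j)\le\varepsilon$. For such $A$, the integral in (5) is at most $2\varepsilon+\varepsilon^2$. By (2) and Minkowski's inequality, we may therefore choose $\varepsilon$ so that

$$\int\|Y-A\|^2\Lambda_{Q_A}(\mathrm dY)\le\big(r+\|\theta(Q_A)-A\|\big)^2<2v_*\quad\text{for all }A\in\partial\mathcal B.\tag{6}$$

We concatenate three homotopies in $\mathcal S^d\setminus\mathcal Z$.

1. For $A\in\partial\mathcal B$, the strict bound in (6) persists for the measures $(1-t)\delta_A+t\Lambda_{Q_A}$. By Lemma 1(iii), the segment from $A$ to $f(Q_A)$ avoids $\mathcal Z$.
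2. Move $A$ radially through $\mathcal B_a$ to the sphere $\|A-C\|=a$, and follow $f(Q_A)$.
3. For $A=C+H$ on that sphere, follow $f((1-t)Q_A+tP_H)$. These mixtures lie in $\mathcal P(v)$, because both components have second moment about $A$ at most $v$, by (4) and (5).

Up to radial identification of the two spheres, $H\mapsto f(P_H)$ is thus homotopic to the inclusion of $\partial\mathcal B$. The first assertion follows from Lemma 2.

If $v\ge v_*$, then (4) gives $P_H\in\mathcal P(v)$ on the whole ball $\|H\|\le a$. The mapping $H\mapsto f(P_H)$ would extend over this ball while avoiding $\mathcal Z$, a contradiction. $\square$

**Corollary 2** *A mean on $\mathcal P(v)$ that is continuous, either weakly or in total variation, exists if and only if $v<v_*$.*

**Proof.** Existence is part of Theorem 2. Weak continuity implies continuity in total variation, so necessity follows from Proposition 3 with $\Lambda_Q=\delta_{\theta(Q)}$ and $a=a_0$. $\square$

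We can now determine the minimax risk.

**Theorem 3** *Let $m\ge1$, $k\ge m+2$ and $n\ge1$.*

(i) *There is $c_m>0$, depending only on $m$, such that for $0<v<v_*$,*

$$c_m\min\Big\{1,\frac{v}{n(v_*-v)}\Big\}\le R_n(v)\le4(m+1)^2\min\Big\{1,\frac{v}{n(v_*-v)}\Big\}.$$

*The thresholded mean and its sample version satisfy the upper bound.*

(ii) *At the threshold, $R_n(v_*)=2v_*$.*

(iii) *For $v>v_*$,*

$$2v_*\le R_n(v)\le v_*+\Big(\sqrt{v_*}+\frac{2(m+1)}{\sqrt n}\Big)^2.$$

**Proof.** We begin with the upper bounds. The one in (i) follows from (3) and $\operatorname{diam}\mathcal M=\sqrt2$. For (ii), let $\theta$ select Schoenberg extrinsic means and let $T=Y_1$. By (1), the risk is at most $2\operatorname{Var}(Q)\le2v_*$.

For (iii), fix a unit vector $e\in\mathbb R^d$ and put

$$F(A)=S(A)+(1-s(A))ee^T,\qquad A\in\mathcal K.$$

Since $0\le s\le1$ on $\mathcal K$, the matrix $F(A)$ lies in $\mathcal K$ and has rank at most $m+1$. The mapping $F$ is $2(m+1)$-Lipschitz and is the identity on $\mathcal M$.

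Let $\theta(Q)$ be a point of $\mathcal M$ nearest to $F(\mu(Q))$. This defines a mean, and $\|\theta(Q)-F(\mu(Q))\|^2\le v_*$ by Lemma 3 and (1). Given the sample, draw $T$ from $D_{F(\overline Y_n)}$. Then

$$\mathbb E_Q\|T-\theta(Q)\|^2\le v_*+\mathbb E_Q\|F(\overline Y_n)-\theta(Q)\|^2.$$

The stated bound follows from Minkowski's inequality and $\operatorname{Var}(Q)\le1$.

For the lower bounds, fix a mean $\theta$ and an estimator $T$ with worst-case risk $r^2$ on $\mathcal P(v)$. The mapping $f(Q)=\mathbb E_QT$ is continuous in total variation, and $\|f(Q)-\theta(Q)\|\le r$. If $v\ge v_*$, Proposition 3 with $a=a_0$ excludes $r^2<2v_*$. This completes (ii) and (iii).

Now let $\delta=v_*-v>0$, and put $a=\sqrt{2\delta/v}$. Along each of the two smooth one-parameter families $Q_t$ used below, the Cramér–Rao argument gives

$$\Big\|\frac{\mathrm d}{\mathrm dt}f(Q_t)\Big\|\le r\sqrt{nI(t)},\tag{7}$$

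where $I(t)$ is the Fisher information of one observation. Indeed, the derivative is the expectation of $T-f(Q_t)$ multiplied by the score, and $\mathbb E\|T-f(Q_t)\|^2\le r^2$.

*Case 1: $a\le a_0$.* We may assume that $r<\sqrt{v_*}/2$, since otherwise $r^2\ge v_*/4$. As $v(1+a^2)=v+2\delta>v_*$, Proposition 3 applies.

By Lemma 1(ii), each $f(P_H)$ with $\|H\|=a$ is at distance greater than $\sqrt{v_*}/2$ from $\mathcal Z$. If all these points were within $\sqrt{v_*}/2$ of one of them, the mapping would be null-homotopic in $\mathcal S^d\setminus\mathcal Z$. Hence there are $H,H'$ of norm $a$ with

$$\|f(P_H)-f(P_{H'})\|>\sqrt{v_*}/2.$$

Since $p\ge2$, we can join $H$ to $H'$ by a unit speed arc of length at most $\pi a$ on the sphere. The densities are at least $1/2$, so $I(t)\le2b^2$ along this arc. Integrating (7) gives $\sqrt{v_*}/2\le\pi abr\sqrt{2n}$, that is,

$$r^2\ge\frac{v_*}{16\pi^2b^2}\cdot\frac{v}{n\delta}.$$

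*Case 2: $a>a_0$.* Then $\delta>v_*a_0^2/(2+a_0^2)$, so it suffices to bound $r^2$ below by a constant multiple of $v/n$. Since $v<1/2$, there are $Y,Y'\in\mathcal M$ with $\|Y-Y'\|=2\sqrt v$. The measures $Q_t=(1-t)\delta_Y+t\delta_{Y'}$ lie in $\mathcal P(v)$, and

$$\int_0^1\sqrt{I(t)}\,\mathrm dt=\int_0^1\frac{\mathrm dt}{\sqrt{t(1-t)}}=\pi.$$

As $\theta(Q_0)=Y$ and $\theta(Q_1)=Y'$, inequality (7) gives $2\sqrt v\le2r+\pi r\sqrt n$. Hence $r^2\ge v/(7n)$, and (i) follows. $\square$

**Remark 2** All metrics inducing the topology of the compact space $\mathcal M$ are uniformly equivalent. Uniformly consistent estimation of some mean on $\mathcal P(v)$ is therefore possible exactly for $v<v_*$ also when the error is measured in a Procrustes distance. The value of $v_*$ does depend on the use of the Schoenberg variance to define $\mathcal P(v)$. We have not determined the corresponding threshold for the Procrustes variance, or the optimal dependence on $m$ of the constants in (i).
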